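\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{Convergence of Inertial Primal-Dual Dynamical Methods with Block-Dependent Extrapolation for Separable Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial primal-dual dynamical system of He, Hu and Fang with damping $\alpha/t$ when each block of a separable convex problem has its own extrapolation coefficient $t/(\beta_j\alpha)$. The numbers $\beta_1\le\dots\le\beta_N$ lie in the range where a common coefficient is known to work. If the Lagrangian is augmented, then every mismatch, however small, destroys convergence on some problem. If it is not augmented, then some $\alpha$ gives convergence on all problems with Lipschitz gradients if and only if
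\[
\beta_N-\beta_1<2G(1-G),\qquad G=\min\{\sqrt{\beta_1\beta_N},\,1/2\}.
\]
In this region we also obtain $o(t^{-2})$ rates for the Lagrangian gap and, after an explicit averaging, for the objective and the constraint.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}
All spaces in this paper are Euclidean. Fix $N\ge2$, and let $f_j:\R^{n_j}\to\R$, $1\le j\le N$, be convex functions with Lipschitz continuous gradients. Given $A_j\in\R^{m\times n_j}$ and $b\in\R^m$, we consider
\begin{equation}\label{prob}
\min\ f(x):=\sum_{j=1}^N f_j(x_j)\qquad\text{s.t.}\qquad Ax:=\sum_{j=1}^N A_jx_j=b.
\end{equation}
The KKT set $\Omega=\{(x^*,\lambda^*):\nabla f(x^*)+A^T\lambda^*=0,\ Ax^*=b\}$ is assumed to be nonempty. For a penalty parameter $\sigma\ge0$, put
\[
\mathcal L_\sigma(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}+\frac\sigma2\|Ax-b\|^2 .
\]
We study the following dynamic on $[t_0,+\infty)$, where $t_0>0$:
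\begin{equation}\label{dyn}
\begin{cases}
\ddot x_j+\dfrac\alpha t\dot x_j=-\nabla f_j(x_j)-A_j^T(\lambda+\delta_j(t)\dot\lambda)-\sigma A_j^T(Ax-b),\quad 1\le j\le N,\\[2mm]
\ddot\lambda+\dfrac\alpha t\dot\lambda=\sum_{j=1}^NA_j(x_j+\delta_j(t)\dot x_j)-b.
\end{cases}
\end{equation}
Here $\delta_j(t)=t/(\beta_j\alpha)$, and the blocks are numbered so that $0<\beta_1\le\dots\le\beta_N<1$. Since $\nabla f$ is Lipschitz continuous, Cauchy data given at any time determine a unique trajectory on $[t_0,+\infty)$.

For $N=2$, $\sigma=1$ and $\beta_1=\beta_2$, this is the system of He, Hu and Fang \cite{HHF} with damping $\alpha/t$. They obtained an $\mathcal O(t^{-2})$ rate for the Lagrangian gap whenever the common value of the $\beta_j$ lies in $(2/\alpha,1-1/\alpha)$. Accordingly, we call $\alpha>0$ \emph{admissible} if
\[
2/\alpha<\beta_1\le\beta_N<1-1/\alpha .
\]
The order of their rates does not depend on which point of this interval is chosen, and each block of a separable problem is often run by a different agent. This suggests a question: \emph{must the blocks agree on the extrapolation coefficient, and if not, by how much may they differ?}

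Call \eqref{dyn} \emph{universally convergent} if, for every problem \eqref{prob}, every trajectory converges to a point of $\Omega$. We prove the following.
\begin{itemize}
\item If $\sigma>0$ and $\alpha$ is admissible, then \eqref{dyn} is universally convergent if and only if $\beta_1=\beta_N$.
\item If $\sigma=0$, then \eqref{dyn} is universally convergent for some admissible $\alpha$ if and only if
\begin{equation}\label{region}
\beta_N-\beta_1<2G(1-G),\qquad G=\min\{\sqrt{\beta_1\beta_N},\,1/2\}.
\end{equation}
In that case all sufficiently large $\alpha$ work, with accelerated rates.
\end{itemize}
Thus the penalty term, which is usually added for stability, removes all tolerance to a mismatch between the $\beta_j$.

\subsection{Historical presentation}
Su, Boyd and Cand\`es \cite{SBC} related the damping $\alpha/t$ to Nesterov's method for unconstrained problems. For $\alpha>3$, convergence of the trajectories and the rate $o(t^{-2})$ were proved in \cite{ACPR,May}. Zeng, Lei and Chen \cite{ZLC} introduced the extrapolated primal-dual system for affine constraints. It was extended to separable problems and general coefficients by He, Hu and Fang \cite{HHF} and by Attouch, Chbani, Fadili and Riahi \cite{ACFR}. Bo\c t and Nguyen \cite{BN} proved $\mathcal O(t^{-2})$ rates for the objective and the constraint, together with convergence of the trajectories. Recently He, Huang, Xiao and Fang \cite{HHXF} obtained convergence and $o(t^{-2})$ rates for continuously differentiable convex objectives. Inequality constraints and noise are treated in \cite{He,BS}.

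The results of \cite{BN,HHXF} hold for all $\sigma\ge0$ alike. In \cite{ZLC,HHF,ACFR,BN,HHXF} all blocks share one extrapolation coefficient. The closest result that we know is in \cite[Section IV]{ZLC}, where each agent chooses its own damping $\alpha_j/t$, while the extrapolation $t/2$ remains common. The usual energy function needs this: the coupling terms in its derivative cancel because every block sees the same point $\lambda+\delta\dot\lambda$. To our knowledge, block-dependent extrapolation has not been studied.

We restore the cancellation by filtering each block, which leads to an energy with memory. The idea of pairing a filtered gradient with a filtered position comes from the multiplier theory of O'Shea, Zames and Falb \cite{ZF}. See \cite{LRP,FRMP} for its use in optimization and \cite{ZSC} for weighted noncausal multipliers. We also use a cross term of the kind familiar from indirect damping \cite{ACK}. In one of our counterexamples, a convex function is fitted to a prescribed rotating trajectory. A similar strategy was used for the discrete heavy ball method in \cite{GTD}.

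\subsection{Organization}
Section 2 proves convergence and rates for $\sigma=0$ under an explicit condition on $(\alpha,\beta_1,\beta_N)$. Section 3 constructs nonconvergent trajectories and derives the exact region \eqref{region}. Section 4 treats $\sigma>0$. Two standard tools are stated in the appendix.

\section{Asymptotic properties of \eqref{dyn} with $\sigma=0$}

In Sections 2 and 3, $\sigma=0$ and $\alpha$ is admissible. Set
\[
a=\alpha-1,\qquad k_j=\beta_j\alpha,\qquad c_j=k_j-2,
\]
so that $2<k_1\le\dots\le k_N<a$. For $\nu\ge0$ and $\omega>0$, define
\[
\Theta_\nu(\omega)=\Big(\int_\nu^a-\int_{k_1}^{k_N}-\int_{c_1}^{c_N}\Big)\frac{\omega\,du}{u^2+\omega^2}.
\]
The integral over an interval $[u_1,u_2]$ equals $\arg(\ii\omega+u_1)-\arg(\ii\omega+u_2)$. In this section we assume that
\begin{equation}\label{suff}
\inf_{\omega>0}\,(\omega+\omega^{-1})\,\Theta_2(\omega)>0 .
\end{equation}
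Since $(1+\omega^2)/(u^2+\omega^2)\le1$ for $u\ge2$, we can fix $\nu\in(2,k_1)$ such that \eqref{suff} also holds for $\Theta_\nu$.

The component of $\lambda$ in $\ker A^T$ solves $\ddot v+\frac\alpha t\dot v=0$ and does not enter the other equations. It converges, and its velocity is $\mathcal O(t^{-\alpha})$. We may therefore replace $\R^m$ by the range of $A$ and suppose that $A$ is surjective. Then so is
\[
C=(C_1,\dots,C_N),\qquad C_j=A_j/k_j .
\]

We work in the time $\tau=\ln t$ and write $Dv=v'=dv/d\tau=t\dot v$. All $L^p$ spaces refer to $d\tau$. A \emph{signal} is a continuous function of $\tau\in\R$ that vanishes for $\tau\le\ln t_0$. For $c>0$ and a signal $v$, let
\[
(D+c)^{-1}v(\tau)=\int_{-\infty}^\tau e^{-c(\tau-s)}v(s)\,ds .
\]
A \emph{filter} is a real rational function $W$, bounded at infinity, whose poles are real and negative. The operator $W(D)$ is a multiple of the identity plus a convolution with a kernel in $L^1(0,+\infty)$. These operators commute with each other and with $D$, and
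\begin{equation}\label{shift}
W(D)(t^2v)=t^2\,W(D+2)v .
\end{equation}

Fix a trajectory and a point $(x^*,\lambda^*)\in\Omega$. The functions
\[
F_j(z)=f_j(x_j^*+z)-f_j(x_j^*)-\ip{\nabla f_j(x_j^*)}{z}
\]
are convex and nonnegative, and $\sum_jF_j(x_j-x_j^*)=\mathcal L_0(x,\lambda^*)-\mathcal L_0(x^*,\lambda^*)$. Take a smooth function $\chi(\tau)$ that equals $0$ for $\tau\le1+\ln t_0$ and $1$ for large $\tau$. Define the signals
\begin{gather*}
X=\chi\,(x-x^*),\qquad \Lambda=\chi\,(\lambda-\lambda^*),\qquad q_j=\nabla F_j(X_j),\\
\phi_j=F_j(X_j)\ge0,\qquad \psi_j=\ip{q_j}{X_j}-\phi_j\ge0 .
\end{gather*}
Multiplying \eqref{dyn} by $t^2$, we get
\begin{align}
D(D+a)X_j+t^2q_j&=-t^2C_j^T(D+k_j)\Lambda+r_j,\label{logp}\\
D(D+a)\Lambda&=t^2\sum_jC_j(D+k_j)X_j+r_0,\label{logd}
\end{align}
where the signals $r_0,\dots,r_N$ have compact support.

We now introduce
\[
\xi_j=\frac{(D+\nu)(D+k_j)}{D+k_1}X_j,\qquad \zeta=(D+k_1)\Lambda,\qquad p_j=\frac{D+k_1}{D+k_j}q_j,
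\]
and the filters
\begin{gather*}
H_j(s)=\frac{s+c_1}{s+c_j},\qquad V_j(s)=\frac{s+k_1}{(s+\nu)(s+k_j)},\qquad U_j(s)=(s+a)H_j(s)V_j(s),\\
T_j(s)=s\,(U_j(s)-1),\qquad T_0(s)=s\Big(\frac{(s+a)(s+\nu-2)}{(s+c_1)(s+k_1)}-1\Big).
\end{gather*}
Note that $X_j=V_j(D)\xi_j$. Apply $H_j(D)$ to \eqref{logp} and $\frac{D+\nu-2}{D+c_1}$ to \eqref{logd}. By \eqref{shift}, writing $T\xi=(T_j(D)\xi_j)_{j=1}^N$ and $T_0\zeta=T_0(D)\zeta$, we obtain
\begin{equation}\label{skew}
\xi'+T\xi+t^2p=-t^2C^T\zeta+e,\qquad \zeta'+T_0\zeta=t^2C\xi+e_0,
\end{equation}
with $e,e_0\in L^1$. The coupling in \eqref{skew} is skew-symmetric. However, $p$ is no longer a gradient. The next lemma provides a substitute for the potential.

\begin{lemma}\label{memory}
For each $j$ there is a $\mathcal C^1$ signal $\Psi_j$ such that $\ip{p_j}{\xi_j}\ge\Psi_j'+\nu\Psi_j$ and
\begin{equation}\label{psilow}
\Psi_j\ge\frac{k_1}{k_j}\,\frac{D+k_j}{D+k_1}\phi_j+\nu\,(D+k_j)^{-1}\psi_j\ge\frac{k_1}{k_j}\phi_j .
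\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$, and write $k=k_1$, $l=k_j$, $\Delta=l-k\ge0$. Put
\[
\bar X=(D+k)^{-1}X,\quad \bar\phi=(D+k)^{-1}\phi,\quad \bar q=(D+l)^{-1}q,\quad \bar\psi=(D+l)^{-1}\psi .
\]
By convexity, $\ip{q(s)}{z}\le F(z)+\psi(s)$ for all $s$ and $z$. Integrating against $e^{-l(\tau-s)}$ over $s\le\tau$ gives $\ip{\bar q(\tau)}{z}\le F(z)/l+\bar\psi(\tau)$. First take $z=X(\tau)$. Then take $z=X(s)$ and integrate against $e^{-k(\tau-s)}$. This yields
\[
B:=\frac\phi l+\bar\psi-\ip{\bar q}{X}\ge0,\qquad \bar B:=\frac{\bar\phi}l+\frac{\bar\psi}k-\ip{\bar q}{\bar X}\ge0 .
\]
We have $p=q-\Delta\bar q$ and $\xi=X'+(\nu+\Delta)X-\Delta(k-\nu)\bar X$. Moreover,
\[
\ip{\bar q}{X}'=\ip qX-l\ip{\bar q}X+\ip{\bar q}{X'},\qquad
\ip{\bar q}{\bar X}'=\ip q{\bar X}+\ip{\bar q}X-(k+l)\ip{\bar q}{\bar X}.
\]
Expand $\ip p\xi$ and use these two identities to eliminate $\ip{\bar q}{X'}$ and $\ip q{\bar X}$. Since $\ip q{X'}=\phi'$ and $\ip qX=\phi+\psi$, we find
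\[
\ip p\xi=\phi'+(\nu+2\Delta)(\phi+\psi)-\Delta(D+2\nu+2\Delta)\ip{\bar q}X-\Delta(k-\nu)(D+2k)\ip{\bar q}{\bar X}.
\]
Express the last two inner products through $B$ and $\bar B$, and write $\phi=(D+k)\bar\phi$ and $\psi=(D+l)\bar\psi$. The polynomials in $D$ acting on $\bar\phi/l$ and on $\bar\psi/k$ are, respectively,
\begin{align*}
l(s+k)(s+\nu+2\Delta)-\Delta(s+k)(s+2\nu+2\Delta)-\Delta(k-\nu)(s+2k)&=k(s+\nu)(s+l),\\
k(\nu+2\Delta)(s+l)-k\Delta(s+2\nu+2\Delta)-\Delta(k-\nu)(s+2k)&=\nu l(s+k).
\end{align*}
Hence
\[
\ip p\xi=\frac kl(D+\nu)(\phi+\Delta\bar\phi)+\frac{\nu l}k(D+k)\bar\psi+\Delta(D+2\nu+2\Delta)B+\Delta(k-\nu)(D+2k)\bar B .
\]
Define
\[
\Psi=\frac kl(\phi+\Delta\bar\phi)+\frac{\nu l}k\bar\psi+\Delta B+\Delta(k-\nu)\bar B .
\]
The four terms are nonnegative, and each of $k$, $2\nu+2\Delta$ and $2k$ is at least $\nu$. Both claims follow.
\end{proof}

Let $\Psi=\sum_j\Psi_j$, and define the energy function
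\[
\mathcal E=\tfrac12\|\xi\|^2+\tfrac12\|\zeta\|^2+t^2\Psi .
\]
By \eqref{skew} and Lemma \ref{memory},
\begin{equation}\label{energy}
\mathcal E'+(\nu-2)t^2\Psi+\ip{T\xi}\xi+\ip{T_0\zeta}\zeta\le\ip e\xi+\ip{e_0}\zeta .
\end{equation}
The values of the filters $T_0,\dots,T_N$ at infinity are
\[
d_0=a+\nu-2k_1,\qquad d_j=a-\nu-2(k_j-k_1)\quad(1\le j\le N).
\]
The number $d_0$ can be negative. We next show that the primal term in \eqref{energy} dissipates enough to compensate for this.

\begin{lemma}\label{dissip}
There are $R,\varepsilon>0$ and $d>\max\{0,-d_0\}$ such that $\xi^\sharp:=\frac D{D+R}\xi$ satisfies
\[
\int_{-\infty}^\tau\ip{T\xi}\xi\ge\int_{-\infty}^\tau\big(d\|\xi^\sharp\|^2+\varepsilon\|X'\|^2\big),\qquad\forall\tau\in\R .
\]
\end{lemma}

\begin{proof}
Let $1\le j\le N$ and $\omega>0$. The angle $\vartheta_j=-\arg U_j(\ii\omega)$ is given by the formula for $\Theta_\nu(\omega)$ with $j$ in place of $N$. Thus $\Theta_\nu(\omega)\le\vartheta_j<\pi/2$. Since $|U_j(\ii\omega)|$ is bounded away from zero, the choice of $\nu$ gives $\varepsilon_0>0$ such that
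\[
\re T_j(\ii\omega)=\omega\,|U_j(\ii\omega)|\sin\vartheta_j\ge\varepsilon_0\frac{\omega^2}{1+\omega^2}.
\]
In particular, $d_j\ge d_N>0$. Since $d_0+d_N=2(a-k_N)>0$, we can choose $d$ with $\max\{0,-d_0\}<d<d_N$. Take $\omega_1$ such that $\re T_j(\ii\omega)\ge(d+d_N)/2$ for all $j$ and all $\omega\ge\omega_1$. Then take $R$ with $d/R^2\le\varepsilon_0/(2+2\omega_1^2)$. The function $|\omega V_j(\ii\omega)|^2$ is at most a constant times $\omega^2/(1+\omega^2)$. Treating $\omega\le\omega_1$ and $\omega\ge\omega_1$ separately, we get, for small $\varepsilon>0$,
\[
\re T_j(\ii\omega)\ge d\,\frac{\omega^2}{\omega^2+R^2}+\varepsilon\,|\omega V_j(\ii\omega)|^2 .
\]
Both sides are even in $\omega$, and $X_j'=DV_j(D)\xi_j$. Lemma \ref{filters}(ii) completes the proof.
\end{proof}

To state the rates, define $\hat x_j$ by $\hat x_j+\delta_1\dot{\hat x}_j=x_j+\delta_j\dot x_j$ and $\hat x_j(t_0)=x_j(t_0)$. This is a convex average of the past of $x_j$:
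\[
\hat x_j(t)=\frac{\beta_1}{\beta_j}x_j(t)+\Big(1-\frac{\beta_1}{\beta_j}\Big)t^{-k_1}\Big(t_0^{k_1}x_j(t_0)+k_1\int_{t_0}^ts^{k_1-1}x_j(s)\,ds\Big).
\]
It is only an output and is not fed back into \eqref{dyn}.

\begin{theorem}\label{main}
Let $\sigma=0$, let $\alpha$ be admissible, and suppose that \eqref{suff} holds. Then every trajectory of \eqref{dyn} has the following properties:
\begin{itemize}
\item[(a)] $(x(t),\lambda(t))$ converges to some $(x^*,\lambda^*)\in\Omega$.
\item[(b)] $\int_{t_0}^{+\infty}t\big(\mathcal L_0(x(t),\lambda^*)-\mathcal L_0(x^*,\lambda^*)+\|\dot x(t)\|^2+\|\dot\lambda(t)\|^2\big)dt<+\infty$.
\item[(c)] $\mathcal L_0(x(t),\lambda^*)-\mathcal L_0(x^*,\lambda^*)=o(t^{-2})$ and $\|\dot x(t)\|+\|\dot\lambda(t)\|=o(t^{-1})$.
\item[(d)] $|f(\hat x(t))-f(x^*)|+\|A\hat x(t)-b\|=o(t^{-2})$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the energy is bounded.} In this step $(x^*,\lambda^*)\in\Omega$ is arbitrary. Put
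\[
M(\tau)=1+\sup_{s\le\tau}\mathcal E(s)^{1/2}.
\]
For $n=1,2$, let $\mathcal R_n$ be the space of signals $v$ with $\|v\|/M^n\in L^1$. Filters preserve $\mathcal R_1$, because $M$ is nondecreasing and their kernels are integrable. By Lemma \ref{filters}(i), any filter applied to $\xi$ or $\zeta$ gives a signal of size $\mathcal O(M)$.

If $\nabla f$ is $L$-Lipschitz, then $\|q_j\|^2\le2L\phi_j$. By \eqref{psilow}, $\|q\|=\mathcal O(e^{-\tau}M)$, so $q$ and $p$ belong to $\mathcal R_1$. Dividing \eqref{skew} by $t^2$, we obtain
\begin{equation}\label{fast}
t^{-2}\xi'+C^T\zeta\in\mathcal R_1,\qquad t^{-2}\zeta'-C\xi\in\mathcal R_1 .
\end{equation}
Let $S=(CC^T)^{-1}C$. Then $SC^T=I$, and $\Pi=C^TS$ is an orthogonal projection. Since $t^{-2}\xi\in\mathcal R_1$, the first relation in \eqref{fast} gives $\zeta+(t^{-2}S\xi)'\in\mathcal R_1$. Apply $T_0(D)-d_0$ to this signal. As $s(T_0(s)-d_0)$ is also a filter, we get
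\begin{equation}\label{dual}
T_0\zeta-d_0\zeta\in\mathcal R_1 .
\end{equation}

Now put $\xi^\flat=\xi-\xi^\sharp$, so that $(\xi^\flat)'=R\xi^\sharp=\mathcal O(M)$, and consider the cross term
\[
Q=t^{-2}\ip{\zeta}{S(\xi-2\xi^\flat)} .
\]
It satisfies $|Q|\le Kt^{-2}M^2$ for some constant $K$. By \eqref{fast}, up to an element of $\mathcal R_2$, its derivative is
\[
\ip{C\xi}{S(\xi^\sharp-\xi^\flat)}-\|\zeta\|^2=\|\Pi\xi^\sharp\|^2-\|\Pi\xi^\flat\|^2-\|\zeta\|^2\le\|\xi^\sharp\|^2-\|\zeta\|^2 .
\]
Together with \eqref{energy} and \eqref{dual}, this gives a nonnegative $h\in L^1$ such that
\[
(\mathcal E+d\,Q)'+(\nu-2)t^2\Psi+(d_0+d)\|\zeta\|^2+\ip{T\xi}\xi-d\|\xi^\sharp\|^2\le hM^2 .
\]
Integrating and using Lemma \ref{dissip}, we have
\begin{equation}\label{integrated}
\mathcal E(\tau)+d\,Q(\tau)+\int_{-\infty}^\tau\big((\nu-2)t^2\Psi+(d_0+d)\|\zeta\|^2+\varepsilon\|X'\|^2\big)\le\int_{-\infty}^\tau hM^2 .
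\end{equation}
Choose $\tau_1$ with $dKe^{-2\tau_1}+\int_{\tau_1}^{+\infty}h\le1/4$. Then $\mathcal E\le K_1+M^2/4$ on $\R$ for some constant $K_1$. Hence $M^2\le2+2K_1+M^2/2$, and $M$ is bounded.

Now \eqref{integrated} shows that
\begin{equation}\label{integ}
t^2\Psi\in L^1,\qquad \zeta\in L^2,\qquad X'\in L^2 .
\end{equation}
Since $\Lambda'=\frac D{D+k_1}\zeta$, this and \eqref{psilow} prove (b). By \eqref{shift} and Tonelli's theorem, $\int t^2\psi_j=c_j\int t^2(D+k_j)^{-1}\psi_j$. So \eqref{psilow} and \eqref{integ} also give
\begin{equation}\label{virial}
t^2\ip{q_j}{X_j}=t^2(\phi_j+\psi_j)\in L^1,\qquad1\le j\le N .
\end{equation}

\emph{Step 2: cluster points are KKT points.} The signals $X_j=V_j(D)\xi_j$ are bounded. The convolution of two $L^2$ functions vanishes at infinity, so $\Lambda=(D+k_1)^{-1}\zeta\to0$. For the same reason,
\[
\hat X_j:=\frac{k_1}{k_j}\,\frac{D+k_j}{D+k_1}X_j\quad\text{satisfies}\quad X_j-\hat X_j=\frac{k_j-k_1}{k_j}(D+k_1)^{-1}X_j'\to0 .
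\]
Applying $(D+c_1)^{-1}$ to \eqref{logd}, we get
\begin{equation}\label{feas}
\frac{t^2}{k_1}A\hat X=\frac{D(D+a)}{(D+c_1)(D+k_1)}\zeta-(D+c_1)^{-1}r_0 .
\end{equation}
The right side is bounded, and hence $AX\to0$. We also know that $q\to0$. Therefore every cluster point $\bar x$ of $x(t)$ satisfies $(\bar x,\lambda^*)\in\Omega$.

\emph{Step 3: the cluster point is unique.} Let $x^*$ and $x^{**}$ be cluster points of $x(t)$, and put $w=x^*-x^{**}$. For large $\tau$ we have $q=\nabla f(x)+A^T\lambda^*$, whichever of the two is used as the reference point. Using \eqref{virial} for both and subtracting, we get $t^2\ip{q_j}{w_j}\in L^1$. Hence
\[
t^2\ip{p_j}{w_j}=H_j(D)\big(t^2\ip{q_j}{w_j}\big)\in L^1 .
\]
Take the inner product of the $j$th block of the first equation in \eqref{skew} with $k_jw_j$, and sum over $j$. The term containing $\zeta$ disappears, since $\sum_jk_jC_jw_j=Aw=0$. It follows that
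\[
\sum_jk_j\ip{H_j(D)(D+a)X_j}{w_j}
\]
has an integrable derivative, and so it converges. Each function $H_j(s)(s+a)-ac_1/c_j$ is $s$ times a filter, and $X'\in L^2$. Thus the last sum differs by an $L^2$ function from
\[
\ell=ac_1\sum_j\frac{k_j}{c_j}\ip{X_j}{w_j}.
\]
Consequently $\int_\tau^{\tau+1}\ell$ converges, and since $\ell'\in L^2$, so does $\ell(\tau)$. Comparing its limits along sequences on which $x(t)$ tends to $x^*$ and to $x^{**}$ gives $\sum_j(k_j/c_j)\|w_j\|^2=0$. This proves (a).

\emph{Step 4: the rates.} Take the limit of the trajectory as the reference point, so that $X\to0$. Then $\xi_j=\frac{D+k_j}{D+k_1}(X_j'+\nu X_j)$ is the sum of an $L^2$ function and a function tending to zero. With \eqref{integ}, this gives $\int_{\tau-1}^\tau\mathcal E\to0$. By \eqref{energy} and Step 1, the positive part $(\mathcal E')_+$ is at most a constant times $\|\xi\|+\|\zeta\|+\|e\|+\|e_0\|$. Therefore
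\[
\mathcal E(\tau)\le\int_{\tau-1}^\tau\mathcal E+\int_{\tau-1}^\tau(\mathcal E')_+\to0 .
\]
So $t^2\Psi$, $\xi$ and $\zeta$ tend to zero, and by Lemma \ref{filters}(i) so do $X'$ and $\Lambda'$. This proves (c).

By \eqref{feas}, $A\hat X=o(t^{-2})$. The filter defining $\hat X_j$ is an average with respect to a probability measure. Jensen's inequality and \eqref{psilow} thus give $F_j(\hat X_j)\le\Psi_j=o(t^{-2})$. For large $\tau$, the difference $\hat x-x^*-\hat X$ solves $(D+k_1)v=0$, so it is $\mathcal O(t^{-k_1})=o(t^{-2})$. Now (d) follows from
\[
f(\hat x)-f(x^*)=\sum_jF_j(\hat x_j-x_j^*)-\ip{\lambda^*}{A\hat x-b}.\qedhere
\]
\end{proof}

A moderate mismatch requires no additional damping.

\begin{corollary}
Let $\sigma=0$ and $\delta_j(t)=t/k_j$, where $4\le k_1\le\dots\le k_N\le2k_1-2$. Then the conclusions of Theorem \ref{main} hold for every $\alpha>k_N+1$.
\end{corollary}

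\begin{proof}
The integrand in $\Theta_2$ decreases in $u$. The interval $[2,k_1]$ starts no later than $[c_1,c_N]$ and is at least as long. Hence
\[
(\omega+\omega^{-1})\Theta_2(\omega)\ge\int_{k_N}^a\frac{1+\omega^2}{u^2+\omega^2}\,du\ge\frac{a-k_N}{a^2}>0 .\qedhere
\]
\end{proof}

\begin{remark}
If $\beta_1=\beta_N$, then \eqref{suff} holds for every admissible $\alpha$, and $\hat x=x$. Theorem \ref{main} then agrees with \cite[Theorems 2.2 and 3.1]{HHXF} for $\sigma=0$ and Lipschitz gradients.
\end{remark}

\begin{remark}
Theorem \ref{main} also covers perturbations of the type considered in \cite[Section 4]{HHF}. Suppose that a continuous term $\epsilon_j(t)$ with $\int_{t_0}^{+\infty}t\|\epsilon_j(t)\|\,dt<+\infty$ is added to the $j$th primal equation. Then $r_j=t^2\epsilon_j$ for large $\tau$, so $r_j\in L^1$. The proof uses no other property of $r_1,\dots,r_N$.
\end{remark}

\section{The exact parameter region for $\sigma=0$}

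Our counterexamples use only the first and the last block. For $1<j<N$ we take $A_j=0$, $f_j=\frac12\|\cdot\|^2$ and $x_j\equiv0$. The variables $x_1$, $x_N$ and $\lambda$ lie in $\R^2$, which we identify with $\mathbb C$.

In this section, $f_N=0$, $A_1=\varrho k_1I$, $A_N=k_NI$ and $b=0$, where $\varrho>0$. We look for a trajectory along which $t^2\nabla f_1(x_1)=\kappa(t)x_1$ with a real function $\kappa$. Put $P(s)=s(s+a)$ and $\mu=t^2\lambda$. Along such a trajectory, \eqref{dyn} is the linear system
\begin{equation}\label{lin}
\begin{cases}
P(D)x_1+\kappa(t)x_1+\varrho(D+c_1)\mu=0,\\
P(D)x_N+(D+c_N)\mu=0,\\
\varrho(D+k_1)x_1+(D+k_N)x_N=t^{-4}P(D-2)\mu .
\end{cases}
\end{equation}
We shall first solve \eqref{lin}, and then recover $f_1$ from the following lemma.

\begin{lemma}\label{fit}
Let $x_1(t)\in\mathbb C\setminus\{0\}$ and $\kappa(t)>0$ be $\mathcal C^1$ for large $t$. Put $\rho=|x_1|$ and $g=t^{-2}\kappa\rho$. Suppose that $D\rho<0$ and $Dg<0$ for large $t$, and that $\rho\to\rho_\infty$, $g\to0$ and $Dg/D\rho\to0$. Then there is a convex $\mathcal C^2$ function $f_1$ with Lipschitz gradient such that $\operatorname{argmin}f_1=\{|z|\le\rho_\infty\}$ and $t^2\nabla f_1(x_1(t))=\kappa(t)x_1(t)$ for large $t$.
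\end{lemma}

\begin{proof}
Fix a large $t_1$. Set $\varphi=0$ on $[0,\rho_\infty]$ and $\varphi(\rho(t))=g(t)$ for $t\ge t_1$. Continue $\varphi$ beyond $\rho(t_1)$ by its tangent line. Since $\varphi'(\rho(t))=Dg/D\rho$ is positive and tends to zero, $\varphi$ is $\mathcal C^1$ with a bounded nonnegative derivative, and $\varphi'(0)=0$. Let $f_1(z)=\int_0^{|z|}\varphi$. Its Hessian has the eigenvalues $\varphi'(|z|)$ and $\varphi(|z|)/|z|$. They are continuous, bounded and nonnegative, and they vanish as $z\to0$. All the claims follow.
\end{proof}

For $\kappa(t)\to\kappa_0$, the leading part of \eqref{lin}, acting on $(x_1,x_N,\mu)$, has the symbol
\[
\mathcal M(s)=\begin{pmatrix}P(s)+\kappa_0&0&\varrho(s+c_1)\\0&P(s)&s+c_N\\ \varrho(s+k_1)&s+k_N&0\end{pmatrix}.
\]
With $E_j(s)=(s+k_j)(s+c_j)$ and $Z=P\cdot(1+\varrho^2E_1/E_N)$, we have
\begin{equation}\label{det}
-\det\mathcal M=(P+\kappa_0)E_N+\varrho^2PE_1=E_N\,(\kappa_0+Z).
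\end{equation}
Let $\kappa(t)=\kappa_0+\kappa_1t^{-\eta}$, where $1/\eta$ is a positive integer. Suppose that $s_0\in\mathbb C$ satisfies
\begin{equation}\label{nonres}
E_N(s_0)\ne0,\qquad Z(s_0)=-\kappa_0,\qquad\det\mathcal M(s_0-n\eta)\ne0\quad(n=1,2,\dots).
\end{equation}
Then $\mathcal M(s_0)$ has a kernel vector $w_0$ whose first two entries are $1$ and $-\varrho\frac{s_0+k_1}{s_0+k_N}$. Substitute the series $t^{s_0}\sum_{n\ge0}w_nt^{-n\eta}$ into \eqref{lin}. For each $n\ge1$, this expresses $\mathcal M(s_0-n\eta)w_n$ through earlier coefficients. In particular,
\begin{equation}\label{first}
\mathcal M(s_0-\eta)w_1=(-\kappa_1,0,0)^T .
\end{equation}
So a formal solution exists. By Lemma \ref{formal}, it is the asymptotic expansion of a true solution of \eqref{lin}, and the expansion may be differentiated once. For this solution,
\begin{equation}\label{resid}
Ax-b=t^{s_0}\Big(\varrho\,\frac{(k_1-k_N)s_0}{s_0+k_N}+o(1)\Big).
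\end{equation}
If Lemma \ref{fit} applies, the solution satisfies \eqref{dyn} for large $t$, and it extends backwards to a trajectory on $[t_0,+\infty)$.

\begin{theorem}\label{cycle}
Let $\sigma=0$, let $\alpha$ be admissible, and suppose that $\Theta_0(\omega_1)<0$ for some $\omega_1>0$. Then there is a problem \eqref{prob}, with $f\in\mathcal C^2$ and $\Omega$ compact, that has a bounded trajectory along which $\|Ax(t)-b\|$ tends to a positive limit.
\end{theorem}

\begin{proof}
The hypothesis implies $k_1<k_N$. For $\omega>0$,
\[
\arg P(\ii\omega)=\pi-\int_0^a\frac{\omega\,du}{u^2+\omega^2},\qquad
\arg\frac{E_1}{E_N}(\ii\omega)=\Big(\int_{k_1}^{k_N}+\int_{c_1}^{c_N}\Big)\frac{\omega\,du}{u^2+\omega^2}\in(0,\pi).
\]
Hence $\arg P+\arg(1+\varrho^2E_1/E_N)$ defines a continuous argument of $Z(\ii\omega)\ne0$. It tends to $\pi/2$ as $\omega\to0$. At $\omega=\omega_1$ it tends to $\pi-\Theta_0(\omega_1)>\pi$ as $\varrho\to+\infty$. So for every large $\varrho$ there is $\omega>0$ such that
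\[
\kappa_0:=-Z(\ii\omega)>0 .
\]
The sum of the four roots of the real polynomial \eqref{det} is
\[
-a-\frac{k_N+c_N+\varrho^2(k_1+c_1)}{1+\varrho^2}.
\]
It is continuous and strictly monotone in $\varrho$, so we can fix a large $\varrho$ for which it is irrational. Then $\ii\omega-r$ is not a root for any rational $r>0$. Indeed, the four roots would otherwise be $\pm\ii\omega$ and $\pm\ii\omega-r$, with a rational sum. Thus \eqref{nonres} holds with $s_0=\ii\omega$ whenever $1/\eta$ is a positive integer.

The real rational function $\eta\mapsto\kappa_0+\re Z(\ii\omega-\eta)$ tends to $+\infty$ as $\eta\to+\infty$, so it has finitely many zeros. Choose $\eta$, with $1/\eta$ a positive integer, that is not one of them. By \eqref{first} and Cramer's rule, the first entry of $w_1$ is $-\kappa_1/(\kappa_0+Z(\ii\omega-\eta))$. We can therefore choose $\kappa_1\in\R$ so that this entry has real part $1$. In the notation of Lemma \ref{fit}, we then have
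\[
\rho=1+t^{-\eta}+\mathcal O(t^{-2\eta}),\qquad D\rho\sim-\eta t^{-\eta},\qquad g\sim\kappa_0t^{-2},\qquad Dg\sim-2\kappa_0t^{-2}.
\]
Since $\eta\le1$, the lemma applies with $\rho_\infty=1$. For the resulting problem, $\Omega$ is the compact set given by $|x_1|\le1$, $x_N=-\varrho k_1x_1/k_N$, $\lambda=0$ and $x_j=0$ for $1<j<N$. The trajectory is bounded, and \eqref{resid} gives the positive limit.
\end{proof}

We can now determine the region exactly.

\begin{theorem}\label{exact}
Let $\sigma=0$ and $0<\beta_1\le\dots\le\beta_N<1$.
\begin{itemize}
\item[(a)] If \eqref{region} holds, then for all sufficiently large $\alpha$ the dynamic \eqref{dyn} is universally convergent, with the rates of Theorem \ref{main}.
\item[(b)] If \eqref{region} fails, then the conclusion of Theorem \ref{cycle} holds for every admissible $\alpha$. In particular, no admissible $\alpha$ makes \eqref{dyn} universally convergent.
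\end{itemize}
\end{theorem}

\begin{proof}
Put $\Delta=\beta_N-\beta_1$. The admissible $\alpha$ form a half-line. For $w>0$, a change of variables gives
\[
\Theta_\nu(\alpha w)=\Big(\int_{\nu/\alpha}^{1-1/\alpha}-\int_{\beta_1}^{\beta_N}-\int_{\beta_1-2/\alpha}^{\beta_N-2/\alpha}\Big)\frac{w\,du}{u^2+w^2}.
\]
For $\nu=0$ and for $\nu=2$, this increases strictly with $\alpha$ to the limit
\[
\Theta_*(w)=\arctan\frac1w-2\arctan\frac{\Delta w}{w^2+\beta_1\beta_N}.
\]
We have $\tan(\frac12\arctan\frac1w)=\sqrt{1+w^2}-w$. The variable $y=w(\sqrt{1+w^2}-w)$ ranges over $(0,\frac12)$ and satisfies $w^2=y^2/(1-2y)$. Hence
\begin{equation}\label{ycond}
\Theta_*(w)>0\iff\Delta<y+\frac{\beta_1\beta_N}y-2\beta_1\beta_N .
\end{equation}
The infimum of the right side over $y\in(0,\frac12)$ is $2G(1-G)$. It is attained when $G<\frac12$.

(a): By \eqref{region} and \eqref{ycond}, $\Theta_*>0$ on $(0,+\infty)$ and $\Delta<\frac12$. The functions
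\[
\Gamma_\alpha(w)=(w+w^{-1})\Theta_2(\alpha w)
\]
extend continuously to the compact interval $[0,+\infty]$, and they increase with $\alpha$. As $\alpha\to+\infty$, their limit is positive on $(0,+\infty)$, equals $+\infty$ at $w=0$, and equals $1-2\Delta>0$ at $w=+\infty$. So the increasing family of open sets $\{\Gamma_\alpha>0\}$ covers $[0,+\infty]$. By compactness, $\min\Gamma_\alpha>0$ for all large $\alpha$. This is equivalent to \eqref{suff}, and Theorem \ref{main} applies.

(b): If $G<\frac12$, then \eqref{ycond} gives $w>0$ with $\Theta_*(w)\le0$. Hence $\Theta_0(\alpha w)<0$. If $G=\frac12$, then $\Delta\ge\frac12$, and
\[
\lim_{\omega\to+\infty}\omega\,\Theta_0(\omega)=\alpha-1-2\alpha\Delta<0 .
\]
In both cases Theorem \ref{cycle} applies.
\end{proof}

\begin{remark}
Only the two extreme blocks enter \eqref{region}. The condition implies $\beta_N-\beta_1<\frac12$. It also implies $\beta_N-\beta_1<2\sqrt{\beta_1\beta_N}$, that is,
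\[
\delta_1(t)/\delta_N(t)=\beta_N/\beta_1<3+2\sqrt2 .
\]
Conversely, every ratio in $[1,3+2\sqrt2)$ satisfies \eqref{region} when $\beta_1$ is small enough. So $3+2\sqrt2$ is the supremum of the ratios that can be tolerated. As an example, $(\beta_1,\beta_N)=(0.1,0.4)$ lies in the region and $(0.1,0.45)$ does not.
\end{remark}

The same construction shows that the average in Theorem \ref{main}(d) cannot be omitted.

\begin{proposition}
Let $\sigma=0$, let $\alpha$ be admissible, and let $\beta_1<\beta_N$. For some arbitrarily small $r>0$, there is a problem \eqref{prob} with a unique KKT point that has a trajectory along which $t^r\|Ax(t)-b\|$ tends to a positive limit.
\end{proposition}

\begin{proof}
Take $\varrho=\eta=1$, $\kappa_1=0$, $s_0=-r$ and $\kappa_0=-Z(-r)$. Since $Z(0)=0$ and $Z'(0)>0$, we have $\kappa_0>0$ for small $r>0$. A nonconstant rational function is not periodic. So for each $n\ge1$, the equation $Z(-r-n)=Z(-r)$ has finitely many solutions. By \eqref{det}, condition \eqref{nonres} therefore holds for all but countably many $r$. For such $r$,
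\[
\rho\sim t^{-r},\qquad D\rho\sim-rt^{-r},\qquad Dg\sim-(2+r)\kappa_0t^{-2-r}.
\]
Lemma \ref{fit} applies with $\rho_\infty=0$, and \eqref{resid} gives the claim.
\end{proof}

\section{The augmented case}

We now let $\sigma>0$, as in \cite{HHF}. Here quadratic problems already detect every mismatch. We keep the notation $k_j=\beta_j\alpha$, $a=\alpha-1$ and $P(s)=s(s+a)$, and we treat the intermediate blocks as in Section 3.

\begin{theorem}\label{aug}
Let $\sigma>0$, $\alpha>0$ and $\theta:=1/k_1-1/k_N>0$. For $\varepsilon\ge0$, consider the problem
\[
\min\ \frac\varepsilon2\big(\|x_1\|^2+\|x_N\|^2\big)\qquad\text{s.t.}\qquad x_1+x_N=0,\qquad x_1,x_N\in\R^2 .
\]
\begin{itemize}
\item[(a)] If $\varepsilon=0$, then \eqref{dyn} has a trajectory with $\|x_1(t)\|\sim\ln t$ and $\|x_1(t)+x_N(t)\|\to\theta$.
\item[(b)] If $\varepsilon>0$, then \eqref{dyn} has a trajectory along which $t^{r}\|x_1(t)+x_N(t)\|$ tends to a positive limit, where
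\[
r=\frac{\varepsilon(k_1^{-1}+k_N^{-1})}{\varepsilon(k_1^{-2}+k_N^{-2})+\sigma\theta^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $w=(x_1,x_N,\lambda)\in\mathbb C^3$, $m_j(s)=1+s/k_j$ and $J=\operatorname{diag}(-1,-1,1)$. The dynamic reads
\begin{equation}\label{auglin}
\mathcal N(D)w=t^{-2}JP(D)w,\qquad
\mathcal N=\begin{pmatrix}\varepsilon+\sigma&\sigma&m_1\\ \sigma&\varepsilon+\sigma&m_N\\ m_1&m_N&0\end{pmatrix},
\end{equation}
and
\[
-\det\mathcal N(s)=\varepsilon\big(m_1(s)^2+m_N(s)^2\big)+\sigma\theta^2s^2 .
\]

(a): The function $w^0=(\ln t,\,-\ln t-\theta,\,\sigma\theta)$ satisfies $\mathcal N(D)w^0=0$ and $P(D)w^0=(a,-a,0)$. So $w^0+v$ solves \eqref{auglin} if and only if
\[
\mathcal N(D)v=t^{-2}J\big(P(D)v+(a,-a,0)^T\big).
\]
Since $\det\mathcal N(-2n)\ne0$ for $n\ge1$, this equation has a formal solution $\sum_{n\ge1}v_nt^{-2n}$. Lemma \ref{formal} gives a true solution $v=\mathcal O(t^{-2})$, and (a) follows.

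(b): The quadratic polynomial $-\det\mathcal N$ is positive on $\R$. Its roots $s_0$ and $\bar s_0$ are therefore nonreal, and $\re s_0=-r$. In particular, $\det\mathcal N(s_0-2n)\ne0$ for $n\ge1$. Let $w_0\ne0$ be a kernel vector of $\mathcal N(s_0)$. Since $m_1(s_0)\ne0$, its first two entries are not both zero. By the last row of $\mathcal N$, we may normalize them to be $m_N(s_0)$ and $-m_1(s_0)$. Then \eqref{auglin} has a formal solution $t^{s_0}\sum_{n\ge0}w_nt^{-2n}$. Lemma \ref{formal} gives a trajectory with $x_1+x_N=t^{s_0}(-\theta s_0+o(1))$.
\end{proof}

\begin{corollary}
Let $\sigma>0$ and let $\alpha$ be admissible. Then \eqref{dyn} is universally convergent if and only if $\beta_1=\beta_N$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{aug}(a). Sufficiency is due to Bo\c t and Nguyen \cite{BN}; see also \cite[Theorem 2.2]{HHXF}. Their result states that, for $\sigma\ge0$ and a common coefficient $\delta(t)=t/k$ with $2<k<\alpha-1$, every trajectory converges to a point of $\Omega$.
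\end{proof}

\begin{remark}
In Theorem \ref{aug}(a), a logarithmic drift hides the constant residual from the dual equation, and the multiplier cancels the penalty force. The failure is typical. Indeed, the system is linear, so the initial values for which the residual tends to zero form a proper subspace. In (b), $r\to0$ as $\varepsilon\to0$. Hence no positive power rate holds for all strongly convex quadratic problems, and the exponent $r$ decreases when the penalty is increased.
\end{remark}

\section{Conclusion}
We have determined which block-dependent extrapolation coefficients $t/(\beta_j\alpha)$ the inertial primal-dual dynamic can tolerate. With the augmented Lagrangian they must all be equal. With the ordinary Lagrangian the exact condition is \eqref{region}, and under it large values of $\alpha$ give convergence with accelerated rates. We have not determined, in general, the least such $\alpha$. For a given admissible $\alpha$, condition \eqref{suff} is sufficient and $\Theta_0\ge0$ is necessary, and the range between them remains open.

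\appendix
\section{Some auxiliary results}

Signals and filters are defined in Section 2.

\begin{lemma}\label{filters}
\begin{itemize}
\item[(i)] For $1\le p\le\infty$, a filter acts boundedly on signals in the norm of $L^p(-\infty,\tau)$, uniformly in $\tau\le+\infty$. It maps signals tending to zero to signals tending to zero.
\item[(ii)] Let $T,W_1,W_2$ be filters with $\re T\ge|W_1|^2+|W_2|^2$ on the imaginary axis. Then, for every signal $v$ and every $\tau\in\R$,
\[
\int_{-\infty}^\tau\ip{T(D)v}v\ge\int_{-\infty}^\tau\big(\|W_1(D)v\|^2+\|W_2(D)v\|^2\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Young's inequality and dominated convergence. For (ii), replace $v$ by zero after the time $\tau$. This does not change the outputs up to that time, and the left side becomes $\int_\R\ip{T(D)v}v$. By Plancherel's theorem, it is at least $\int_\R(\|W_1(D)v\|^2+\|W_2(D)v\|^2)$.
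\end{proof}

The next statement is a special case of the main asymptotic existence theorem for linear differential equations.

\begin{lemma}[{\cite[Chapter 7]{PS}}; see also \cite{Wasow}]\label{formal}
Let $B(z)$ be a square matrix and $h(z)$ a vector whose entries are complex rational functions. Suppose that the series $\sum_{n\ge0}u_nz^{-n}$ formally solves $du/dz=B(z)u+h(z)$. Then this system has a solution on some half-line $[z_1,+\infty)$ whose asymptotic expansion as $z\to+\infty$ is the given series.
\end{lemma}

We apply Lemma \ref{formal} to second-order linear systems in $D$ whose coefficients are rational in $z=t^\eta$. Since $D=\eta z\,d/dz$, such a system takes the stated form in the unknown $u=t^{-s_0}(w,Dw)$, with $s_0=0$ in the inhomogeneous case. This gives the expansions of both $w$ and $Dw$.

\end{document}
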